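\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\usepackage{times}

\newtheorem{Definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{\LARGE \bf A Short Proof of Swarm Aggregation\\ under Fading Attractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider finitely many agents that interact reciprocally along the edges of a
fixed connected graph, with strong repulsion at short range and fading
attraction at long range. X.~Chen proved that the edge lengths of the equilibria
of this first-order gradient system are bounded above and away from zero, and
that every trajectory converges to the set of equilibria. The difficulty is that
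the potential need not prevent agents from escaping to infinity. We give a
short, self-contained proof of the full theorem. It rests on one function of a
formation, its \emph{excess}, which compares the formation with an evenly spaced
line of agents. An exchange argument shows that the excess vanishes at
equilibria and never increases along trajectories. This also gives an explicit
bound on the size of the formation at all times. The proof needs no
decomposition into clusters and no induction on the number of agents.
\end{abstract}

\section{Introduction}
A common way to keep a swarm together without collisions is to let neighboring
agents repel when they are close and attract when they are far apart. If the
forces are reciprocal and depend only on distances, the swarm descends a
potential, and one expects it to settle. When the attraction dies out with
distance, one must first show that no part of the swarm drifts away. This paper
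gives a short argument for that step, in the following setting.
\vspace{3pt}

\noindent
{\bf Model}.
The agents are the vertices $V=\{1,\ldots,N\}$, $N\ge 2$, of a connected
undirected graph $G=(V,E)$. Agent $i$ has position $x_i\in\R^n$ and neighbor set
$V_i$, and $d_{ij}:=\|x_i-x_j\|$. Each edge carries a continuously
differentiable {\bf interaction function} $g_{ij}=g_{ji}:(0,\infty)\to\R$, and
the agents move according to
\begin{equation}\label{eq:model}
\dot x_i=\sum_{j\in V_i} g_{ij}(d_{ij})\,(x_j-x_i),\qquad i\in V.
\end{equation}
The right-hand side is $-\partial\Psi/\partial x_i$, where
\begin{equation}\label{eq:potential}
\Psi:=\sum_{(i,j)\in E}\psi_{ij}(d_{ij}),\qquad
\psi_{ij}(d):=\int_1^d s\,g_{ij}(s)\,ds.
\end{equation}

Systems of this form are standard in swarm aggregation~\cite{GP} and formation
control~\cite{KBF}. If every $\psi_{ij}(d)$ tends to infinity with $d$, then the
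decrease of $\Psi$ bounds the formation. Growth of the potential is also assumed
in the confinement results of~\cite{CDFLS,BCY}, which concern all-to-all
interactions and give bounds independent of $N$. For forces such as the
Lennard-Jones force, however, $\psi_{ij}$ has a finite limit at infinity, and a
sublevel set of $\Psi$ can contain arbitrarily large formations.

Chen proved convergence under fading attraction and strong repulsion, first for
complete graphs~\cite{ChenACC} and then for all connected graphs~\cite{Chen}.
The proof in~\cite{Chen} is the only one of the general theorem known to us. It
extracts from an unbounded trajectory a sequence of ``dilute partitions'' into
clusters. It then uses dissipation estimates to show that the clusters persist,
and finally shows that persistent clusters cannot move apart indefinitely. Three
separate inductions on $N$ are needed along the way.

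We replace all of these steps by one observation. Put the centroid at the
origin, project the agents onto a line, and choose a set $S$ of agents that
maximizes the sum of its coordinates minus a suitable multiple of $|S|(N-|S|)$.
Neither removing nor adding an agent can improve $S$, and this forces a gap
between $S$ and its complement. The gap is so wide that every edge across it is
attractive. The forces within $S$ cancel, so the maximum cannot grow. Only the
sign of the long-range force matters here, and its rate of decay plays no role.

The argument has several antecedents. Summing the equations of motion over one
side of a gap is how Chen bounds the size of an
equilibrium~\cite[Sec.~IV-A]{Chen}. He also follows the largest norm of the
centroid of a union of $k$ clusters~\cite[Sec.~IV-B]{Chen}. For symmetric
consensus systems, which have no repulsion, the sum of the $k$ smallest states
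is monotone for each $k$. This idea is used by Blondel, Hendrickx and
Tsitsiklis~\cite{BHT} and extended by Hendrickx and Tsitsiklis~\cite{HT}.
Inequalities for such sums describe permutohedra~\cite{Rado}, and a discrete
relative of our bound is the permutohedron non-escaping lemma of~\cite{GHMP} for
chip-firing. Repulsion destroys the monotonicity of the individual sums. What we
add is the penalty in $k$, which makes their maximum monotone.

Section~II fixes notation, proves two elementary lemmas and states the theorem.
Section~III introduces the excess and proves its key property. Section~IV
derives both parts of the theorem, and Section~V concludes.

\section{Background and Main Theorem}
This section collects the hypotheses and two basic facts about
system~\eqref{eq:model}, and ends with the statement to be proved.

\subsection{Background and notation}
A {\bf configuration} is a point $p=(x_1,\ldots,x_N)$ of the open set
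$$
P_G:=\{p\in\R^{nN}\mid x_i\ne x_j \mbox{ for all } (i,j)\in E\}.
$$
It is {\bf centered} if $\sum_i x_i=0$. We write $d_-(p)$ and $d_+(p)$ for the
least and the greatest of the edge lengths $d_{ij}$, $(i,j)\in E$. The
right-hand side of~\eqref{eq:model} is denoted by $f_i(p)$, and
$f:=(f_1,\ldots,f_N)=-\nabla\Psi$. An {\bf equilibrium} is a zero of $f$ in
$P_G$. The hypotheses on the interactions are those of~\cite{Chen}.

\begin{Definition}[Attraction/repulsion functions]\label{def:ar}
An interaction function $g$ is an {\bf attraction/repulsion function} if it has
both of the following properties.
\begin{enumerate}
\item {\bf Strong repulsion}: as $d\to0+$, both $d\,g(d)$ and
$\int_d^1 s\,g(s)\,ds$ tend to $-\infty$.
\item {\bf Fading attraction}: $g(d)>0$ for all sufficiently large $d$, and
$d\,g(d)\to0$ as $d\to\infty$.
\end{enumerate}
\end{Definition}

From now on every $g_{ij}$ is of this type. Since $E$ is finite, we can fix
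$\alpha>0$ such that
\begin{equation}\label{eq:alpha}
g_{ij}(d)>0\quad\mbox{for all } d\ge\alpha \mbox{ and } (i,j)\in E.
\end{equation}

\subsection{Preliminaries and statement of the result}
For $S\subseteq V$, let $\partial S$ be the set of edges with exactly one end in
$S$, each written as $(i,j)$ with $i\in S$ and $j\notin S$. Only these edges
contribute to the total force on $S$.

\begin{lem}\label{lem:cut}
For all $p\in P_G$, $S\subseteq V$ and $u\in\R^n$,
\begin{equation}\label{eq:cut}
\sum_{i\in S}\ip{u}{f_i(p)}
=-\sum_{(i,j)\in\partial S} g_{ij}(d_{ij})\,\ip{u}{x_i-x_j}.
\end{equation}
\end{lem}

\begin{proof}
Sum the right-hand side of~\eqref{eq:model} over $i\in S$. An edge with both
ends in $S$ contributes two opposite terms, because $g_{ij}=g_{ji}$.
\end{proof}

Taking $S=V$ shows that $\sum_i x_i$ is constant along trajectories. As $f$ is
invariant under translations, it is enough to study centered equilibria and
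centered trajectories.

The second lemma is the usual energy barrier against collisions
(compare~\cite[Lemmas~1 and~2]{Chen}).

\begin{lem}\label{lem:barrier}
The potential $\Psi$ is bounded below on $P_G$. For each $C\in\R$ there is
$\delta>0$ such that $\Psi(p)\le C$ implies $d_-(p)\ge\delta$.
\end{lem}

\begin{proof}
Each $\psi_{ij}$ is continuous, tends to $+\infty$ as $d\to0+$ by strong
repulsion, and increases on $[\alpha,\infty)$. So these functions have a common
lower bound $m$, and $\Psi\ge|E|\,m$. If $\Psi(p)\le C$, then
$\psi_{ij}(d_{ij})\le C-(|E|-1)m$ for every edge, which keeps $d_{ij}$ away from
zero.
\end{proof}

\begin{theorem}[Chen~\cite{Chen}]\label{thm:main}
Suppose that $G$ is connected and that every $g_{ij}$ is an
attraction/repulsion function. Then the following hold for
system~\eqref{eq:model}.
\begin{enumerate}
\item There are constants $D_-,D_+>0$ such that every equilibrium $p$ satisfies
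$$
D_-\le d_-(p)\le d_+(p)\le D_+.
$$
\item Every trajectory $p(t)$ with $p(0)\in P_G$ exists for all $t\ge0$, and its
distance to the set of equilibria tends to zero as $t\to\infty$.
\end{enumerate}
\end{theorem}

Besides the basic existence theory for differential equations, the proof uses
one outside fact, Barbalat's lemma~\cite[Lemma~8.2]{Khalil}: a uniformly
continuous, integrable function on $[0,\infty)$ tends to zero at infinity.

\section{The Excess of a Configuration}
Place $N$ points on a line with spacing $\alpha$ and mean zero. The $k$ largest
coordinates then add up to
$$
h(k):=\frac{\alpha}{2}\,k\,(N-k),\qquad 0\le k\le N.
$$
We measure by how much a configuration exceeds these values.

\begin{Definition}[Excess]\label{def:excess}
Let $p$ be a centered configuration. For $S\subseteq V$ and a unit vector
$u\in\R^n$, set
$$
w_{S,u}(p):=\sum_{i\in S}\ip{u}{x_i}-h(|S|).
$$
The {\bf excess} of $p$ is
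$$
\Phi(p):=\max_{S,\,u}\,w_{S,u}(p)
=\max_{S}\Big(\Big\|\sum_{i\in S}x_i\Big\|-h(|S|)\Big).
$$
\end{Definition}

The last expression shows that $\Phi$ is continuous. Taking $S=\varnothing$
gives $\Phi\ge0$, and taking $S=\{i\}$ gives
\begin{equation}\label{eq:radius}
\|x_i\|\le\Phi(p)+\tfrac12(N-1)\alpha,\qquad i\in V.
\end{equation}
The key property is that a set of agents which realizes a positive excess is
pulled back toward the others.

\begin{pro}\label{pro:key}
Let $p\in P_G$ be centered, and suppose that $\Phi(p)=w_{S,u}(p)>0$. Then
$$
\sum_{i\in S}\ip{u}{f_i(p)}<0.
$$
\end{pro}

\begin{proof}
Since $w_{\varnothing,u}(p)=w_{V,u}(p)=0$, the set $S$ is neither empty nor all
of $V$. As $G$ is connected, $\partial S$ is nonempty. Let $k=|S|$ and
$(i,j)\in\partial S$. Replacing $S$ by $S\setminus\{i\}$ or by $S\cup\{j\}$
cannot increase $w_{S,u}(p)$. Hence
\begin{align*}
\ip{u}{x_i}&\ge h(k)-h(k-1)=\tfrac{\alpha}{2}(N-2k+1),\\
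\ip{u}{x_j}&\le h(k+1)-h(k)=\tfrac{\alpha}{2}(N-2k-1).
\end{align*}
Subtracting, we get
$$
d_{ij}\ge\ip{u}{x_i-x_j}\ge\alpha,
$$
and so $g_{ij}(d_{ij})>0$ by~\eqref{eq:alpha}. Thus every term of the sum over
$\partial S$ in~\eqref{eq:cut} is positive.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
We apply Proposition~\ref{pro:key} to equilibria in Subsection~\ref{ssec:eq} and
to trajectories in Subsection~\ref{ssec:conv}.

\subsection{Sizes of equilibria}\label{ssec:eq}
Let $p$ be a centered equilibrium.
\vspace{3pt}

\noindent
{\bf The upper bound}.
Since $f(p)=0$, Proposition~\ref{pro:key} forces $\Phi(p)=0$.
By~\eqref{eq:radius} and the triangle inequality,
$$
d_+(p)\le D_+:=(N-1)\alpha.
$$

\noindent
{\bf The lower bound}.
Each function $d\,g_{ij}(d)$ is continuous, and is negative near zero. So there
is $M\ge0$, independent of $p$, such that $d\,g_{ij}(d)\le M$ for all edges and
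all $d\in(0,D_+]$.

Given an edge $(a,b)$, we cut the configuration perpendicularly to it. Set
$$
u:=\frac{x_a-x_b}{d_{ab}},\qquad
S:=\{i\in V\mid\ip{u}{x_i}\ge\ip{u}{x_a}\}.
$$
For $(i,j)\in\partial S$, the number $\theta_{ij}:=\ip{u}{x_i-x_j}/d_{ij}$ lies
in $(0,1]$. Moreover, $(a,b)\in\partial S$ and $\theta_{ab}=1$.
By~\eqref{eq:cut},
\begin{align*}
0&=\sum_{(i,j)\in\partial S}\theta_{ij}\,d_{ij}\,g_{ij}(d_{ij})\\
 &\le d_{ab}\,g_{ab}(d_{ab})+(|E|-1)M.
\end{align*}
Strong repulsion provides $D_->0$, independent of $p$, such that
$d\,g_{ij}(d)<-(|E|-1)M$ for all edges and all $d<D_-$. Therefore
$d_{ab}\ge D_-$. This proves part~1.

\subsection{Convergence of trajectories}\label{ssec:conv}
Let $p(t)$, $0\le t<T_*$, be a centered solution of~\eqref{eq:model} in $P_G$,
on its maximal interval of existence.
\vspace{3pt}

\noindent
{\bf Boundedness}.
We claim that
\begin{equation}\label{eq:monotone}
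\Phi(p(T))\le\Phi(p(0)),\qquad 0\le T<T_*.
\end{equation}
Suppose that this fails for some $T$, and let $\tau$ maximize $\Phi(p(t))$ over
$[0,T]$. Then $\Phi(p(\tau))>\Phi(p(0))\ge0$, so $\tau>0$. Choose $S$ and $u$
with $w_{S,u}(p(\tau))=\Phi(p(\tau))$, and keep them fixed. By
Proposition~\ref{pro:key}, the function $t\mapsto w_{S,u}(p(t))$ has a negative
derivative at $\tau$. For $t$ slightly less than $\tau$ we thus have
$$
\Phi(p(t))\ge w_{S,u}(p(t))>w_{S,u}(p(\tau))=\Phi(p(\tau)),
$$
contrary to the choice of $\tau$. This proves~\eqref{eq:monotone}.
With~\eqref{eq:radius}, it gives, for all $i\in V$ and $t<T_*$,
\begin{equation}\label{eq:explicit}
\|x_i(t)\|\le R:=\Phi(p(0))+\tfrac12(N-1)\alpha.
\end{equation}

\noindent
{\bf Convergence}.
Along the trajectory,
\begin{equation}\label{eq:dissipation}
\frac{d}{dt}\Psi(p(t))=-\|f(p(t))\|^2\le0.
\end{equation}
Take $\delta$ from Lemma~\ref{lem:barrier} with $C=\Psi(p(0))$. The trajectory
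then stays in
$$
K:=\{p\in\R^{nN}\mid \max_i\|x_i\|\le R,\ d_-(p)\ge\delta\},
$$
which is a compact subset of $P_G$. Hence $T_*=\infty$.

The function $t\mapsto\|f(p(t))\|^2$ is integrable by~\eqref{eq:dissipation},
since $\Psi$ is bounded below. It is also uniformly continuous: $p(t)$ is
Lipschitz because $f$ is bounded on $K$, and $\|f\|^2$ is uniformly continuous
on $K$. By Barbalat's lemma, $f(p(t))\to0$. So every limit point of $p(t)$ as
$t\to\infty$ is an equilibrium. Since $K$ is compact, the distance from $p(t)$
to the set of equilibria tends to zero. This proves part~2.
\hfill$\blacksquare$

\begin{Remark}
The condition $d\,g_{ij}(d)\to0$ as $d\to\infty$ was never used.
Theorem~\ref{thm:main} therefore holds under strong repulsion
and~\eqref{eq:alpha} alone, and covers fading and nonfading attractions
together.
\end{Remark}

\begin{Remark}
The proof of~\eqref{eq:monotone} uses only reciprocity, connectivity
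and~\eqref{eq:alpha}, and the formula for $\Phi$ does not involve the graph.
Suppose that the graph switches among connected undirected graphs, finitely
often in each bounded time interval, and that one $\alpha$
satisfies~\eqref{eq:alpha} for all of them. Applying~\eqref{eq:monotone} between
consecutive switches shows that~\eqref{eq:explicit} holds for as long as the
solution exists, whatever the short-range forces are. We make no claim about
collisions or convergence in that setting.
\end{Remark}

\section{Conclusions}
We have reproved Chen's theorem by applying the force balance~\eqref{eq:cut} to
two kinds of cuts. A cut that realizes a positive excess is crossed only by
attractive edges, and this bounds both the equilibria and the trajectories. A
cut perpendicular to an edge shows that the edge cannot be too short at an
equilibrium. Convergence then follows from the standard energy argument. The
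method relies on reciprocal forces and on first-order dynamics. It does not
apply as it stands to directed graphs, or to the damped second-order
Lennard-Jones model of~\cite{BDT}, where boundedness of trajectories is assumed.
It would be interesting to find an analogue of the excess for those systems.

\end{document}
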